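# The Sample Complexity of B-Spline Regularization in Tabular Distributional Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Summary

Cardinal B-spline (CBS) smoothing has been proposed as a regularizer for categorical distributional reinforcement learning. We determine, up to logarithms, how many samples it can save when its own fixed point is learned in total variation from a tabular generative model. The matching bounds require a padded grid, a smoothing order at most the horizon, and a return range that is wide compared with the smoothing.

## Contribution(s)

1. On any uniform grid of $M$ atoms, and for every order $\alpha\ge1$, the fixed point can be learned to total variation $\varepsilon$ from $\tilde O((M+H)/\varepsilon^2)$ samples per state, where $H=1/(1-\gamma)\ge2$.
   **Context:** Independent rollouts give $\tilde O(MH/\varepsilon^2)$. To our knowledge, the additive bound is new even for the Cramér projection, $\alpha=1$.

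2. If returns span $m$ grid cells, $\alpha\le H$, and the grid has $\lceil\alpha\rceil H$ further cells on each side, then $\tilde O((H+m/w)/\varepsilon^2)$ samples suffice, where $w=\sqrt{1+(\alpha-1)H}$.
   **Context:** The paper that introduced these operators [CBS26] proves convergence and leaves the extent of their regularizing effect open.

3. For $m\ge1000w$ and small $\varepsilon$, we prove the matching lower bound.
   **Context:** It applies to every estimator. It also applies to every projection with unique fixed points that is unbiased before clipping and obeys the same variance bound.

## Abstract

We study estimation of the CBS-smoothed categorical fixed point from $n$ transitions per state of a finite Markov reward process. Let $H\ge2$ be the horizon, $m$ the number of grid cells in the return range, $\alpha\in[1,H]$ the smoothing order, and $w=\sqrt{1+(\alpha-1)H}$. If $m\ge1000w$ and the grid is padded so that no boundary correction occurs, the minimax total variation risk is
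$$\min\Big\{1,\sqrt{(H+m/w)/n}\Big\}$$
up to logarithmic factors. Smoothing thus saves a factor of order $\min\{w,1+m/H\}$ in samples, up to logarithms. The upper bound rests on a trace estimate for the Green function of the projected Bellman recursion and requires no reward density.

## 1 Introduction

Categorical methods represent a return distribution by a probability vector and fit it by cross-entropy (Bellemare et al., 2017). The operators $\Psi_\alpha$ of [CBS26] spread each target over several atoms, with the aim of making this vector easier to learn. We ask how much easier it can become.

We use a criterion that favors smoothing. Each operator is judged by the error in estimating its *own* fixed point, so it pays nothing for bias. Error is measured in total variation, Hellinger distance, or Kullback–Leibler divergence, which is the excess cross-entropy.

**Our Contribution** Learning a histogram with $M$ bins takes about $M$ rollouts, and one rollout can use $H$ transitions from a single state. This suggests a cost of $MH$. We show that the two costs add. An error made at a state is reused at every visit, but discounting sends its copies to different atoms. Copies that are $t$ steps apart coincide at only about $H/t$ atoms, and these counts sum to $\tilde O(H)$.

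On a padded grid, and for $\alpha\le H$, smoothing reduces the resolution cost $m$ to $m/w$. Two examples show that neither remaining term can be reduced when $m\ge1000w$. In that range, smoothing gives at most a polylogarithmic worst-case saving unless the number of cells exceeds the horizon.

**Related Work** Rowland et al. (2024) and Peng et al. (2024) obtain near-minimax Wasserstein rates for categorical methods. These do not grow with the number of atoms, but they do not control total variation. Zhang et al. (2023) estimate the unprojected return distribution in total variation from $\tilde O(H^4/\varepsilon^2)$ samples per state–action pair, assuming Sobolev reward densities. Wu et al. (2023) give total variation guarantees for likelihood-based evaluation under a completeness assumption. We know of no earlier matching bounds in the number of atoms or the smoothing order.

Several of our tools are classical. B-spline weights arise from dithered rounding (Lipshitz et al., 1992), and we construct the fixed point by coupling from the past (Propp & Wilson, 1996). Our estimator is a U-statistic (Hoeffding, 1948) that assembles trajectories from stored transitions without reuse, an idea found in Fonteneau et al. (2010). Lemma 3 adapts the random-chain argument of Lubell (1966), and Lemma 4 uses the good-$\lambda$ method of Burkholder (1973). The example in Section 4.2 follows Azar et al. (2013).

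**Organization of the Paper** Section 2 represents the operators by random maps. Section 3 proves the upper bounds, Section 4 gives the lower-bound examples, and Section 5 discusses limitations.

## 2 Background and Preliminaries

A fixed policy induces a finite Markov reward process, whose states may be state–action pairs. Terminal states are modeled as absorbing. The discount is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$.

A transition $o=(y,r,y')$ has *source* $y$, and $P_y$ is the law of a transition from $y$. A trajectory is written $O_t=(Y_t,R_t,Y_{t+1})$. The data are $n$ independent draws from each $P_y$, independent across states.

We rescale so that the grid $\Theta$ is a finite set of at least two consecutive integers. The map $\operatorname{clip}$ sends an integer to the nearest point of $\Theta$.

**Definition 1 (CBS operators [CBS26]).** Let $W_k$ be the density of a sum of $2k$ independent uniforms on $[-\frac12,\frac12]$. Set
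$$\Psi_k\delta_z=\sum_{i\in\mathbb Z}W_k(z-i)\,\delta_{\operatorname{clip}(i)},$$
and extend linearly. For real $\alpha\ge1$, $\Psi_\alpha$ is the mixture of $\Psi_{\lfloor\alpha\rfloor}$ and $\Psi_{\lceil\alpha\rceil}$ with mean order $\alpha$.

Let $\mathcal T$ be the distributional Bellman operator and $\eta_\alpha$ the fixed point of $\Psi_\alpha\mathcal T$. We estimate $\eta_\alpha(y_0)$ at a given state $y_0$. Throughout,
$$v=\alpha-1,\qquad w=\sqrt{1+vH}.$$

**Definition 2 (Settings).**

- **(A)** The grid, the order $\alpha\ge1$ and the rewards are arbitrary, and $S=\Theta$.
- **(B)** We have $1\le\alpha\le H$, rewards lie in $[0,m/H]$, and $\Theta$ contains $S=\mathbb Z\cap[-\lceil\alpha\rceil H,\ m+\lceil\alpha\rceil H]$.

In both settings, $M=|S|$.

We write $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$ and $h^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$, so that $\mathrm{TV}^2\le h^2\le2\,\mathrm{TV}$. The letters $c,C$ denote positive absolute constants.

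### 2.1 CBS Operators as Random Maps

Let $D_0,D_1,\dots$ be independent *dithers*. Each is a sum of $2k-1$ uniforms on $[-\frac12,\frac12]$, with $k\in\{\lfloor\alpha\rfloor,\lceil\alpha\rceil\}$ drawn independently with mean $\alpha$. For a reward sequence $\mathbf r$, put
$$\varphi_t(i)=\operatorname{clip}\lfloor r_t+\gamma i+D_t+\tfrac12\rfloor,\qquad \Phi_t=\varphi_0\circ\cdots\circ\varphi_{t-1}.$$
Reward sequences always respect the range allowed by the setting.

**Lemma 1.**

1. The map $\varphi_t$ sends $S$ into $S$ and has increments in $\{0,1\}$. The law of $\varphi_t(i)$ is $\Psi_\alpha\delta_{r_t+\gamma i}$. In (B), no clipping occurs on $S$.
2. For $j\ge1$ and $i,i+j\in S$, we have $\Pr(\Phi_t(i+j)-\Phi_t(i)=j)\le e^{-jt/H}$.
3. The map $\Phi_t$ is constant on $S$ with probability at least $1-Me^{-t/H}$. If $p_{\mathbf r}$ is the law of its eventual value $X$, then $\eta_\alpha(y)=\mathbb E_y\,p_{(R_0,R_1,\dots)}$.

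*Proof.* Integrating the dither density over a unit cell adds one uniform factor to the convolution, which gives $W_k$. The increments lie in $\{0,1\}$ because $0<\gamma<1$. Dithered rounding moves a point by at most $\lceil\alpha\rceil$, and $\gamma H+1=H$. Hence $S$ is invariant without clipping in (B).

Each dither is uniform modulo one. One map therefore preserves a gap of length $j$ with probability at most $(1-j/H)_+$, and it never enlarges a gap. Independence gives part 2.

Taking $j=1$ and a union bound gives the first claim of part 3. Finally, $(\Psi_\alpha\mathcal T)^t\eta(y)$ is the law of $\Phi_t$ applied to a draw from $\eta(Y_t)$. For $\eta$ supported on $S$, this converges to $\mathbb E_yp_{(R_0,R_1,\dots)}$. The same argument on $\Theta$ shows that the fixed point is unique. ∎

## 3 Learning the Smoothed Fixed Point

Fix
$$L=\log(MHn),\qquad \tau=e^{-10L},\qquad T=\lceil10HL\rceil,\qquad\Lambda=320L.$$
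Until Theorem 1 we assume $n\ge16\Lambda T$. In particular, $\log T\le L$.

The central quantity is
$$g(x)=\sup_{z,\mathbf r}\ \sum_{t<T}\mathbb E_{y_0}\Big[\mathbf 1\{Y_t=z\}\,p_{(R_0,\dots,R_{t-1},\mathbf r)}(x)\Big],\tag{1}$$
where $z$ ranges over states and $\mathbf r$ over reward sequences. It measures how much mass one continuation, inserted at each visit to one state, can send to the atom $x$. We first bound $\sum_xg(x)$, and then show that this sum controls the risk.

### 3.1 A Trace Bound for the Green Function

Partition $S$ into *blocks* of $J$ consecutive points, the last possibly shorter.

**Lemma 2.** For every reward sequence and $t\ge1$, the expected number of blocks $I$ with $\Phi_t(I)\cap I\ne\emptyset$ is at most $3+2H(1+\log M)/t$.

*Proof.* Let $\ell\ge0$ be the longest gap preserved by $\Phi_t$. By Lemma 1,
$$\mathbb E\ell\le\int_0^\infty\min\{1,Me^{-jt/H}\}\,dj=(1+\log M)H/t.$$
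The function $i\mapsto\Phi_t(i)-i$ is nonincreasing, and its level sets have at most $\ell+1$ points. Thus $\{i:|\Phi_t(i)-i|<J\}$ is an interval with at most $(2J-1)(\ell+1)$ points. It meets at most $2\ell+3$ blocks, and it meets every block being counted. ∎

With $q=1-1/T$, define the $S\times S$ matrices
$$G_{yz}(x,i)=\sum_{t\ge0}q^t\,{\Pr}_y(Y_t=z,\ \Phi_t(i)=x),$$
and write $G_{yz}(E,i)=\sum_{x\in E}G_{yz}(x,i)$. Every column sums to $\kappa_{yz}=\sum_tq^t\Pr_y(Y_t=z)$. We have $1\le\kappa_{zz}\le T$ and, by the strong Markov property, $\kappa_{yz}\le\kappa_{zz}$.

**Proposition 1.** Summing over blocks,
$$\sum_I\max_{z,i}G_{y_0z}(I,i)\le CL\,(M/J+HL^2).$$

*Proof.* The maximizing state may depend on the block. We first treat one state and then reduce to that case.

*(One state.)* Let $b_y(E)=\max_iG_{yy}(E,i)$. This set function is monotone and subadditive. Splitting at returns to $y$ gives $G_{yy}=\sum_{j\ge0}Q^j$, where $Q$ is the discounted first-return matrix. Its columns have mass at most one, so $G_{yy}(I,i)$ is the expected number of visits to $I$ by a killed Markov chain on $S$ started at $i$.

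Stopping this chain on entering $I$ shows that the maximum over $i$ is attained in $I$. Consequently,
$$b_y(I)\le1+\sum_{t\ge1}q^t\,{\Pr}_y(\Phi_t(I)\cap I\neq\emptyset).$$
By Lemma 2 and $\sum_{t\ge1}q^t/t=\log T$,
$$\sum_Ib_y(I)\le\lceil M/J\rceil+3T+2H(1+\log M)\log T=:b^*.\tag{2}$$

*(Comparable states.)* Group the states by the value of $\lfloor\log_2\kappa_{zz}\rfloor$. There are at most $1+\log_2T$ classes. Splitting a path at its last visit to $y$ gives $G_{yz}=G_{yy}G'_{yz}$, where $G'_{yz}$ counts only paths that avoid $y$ after time zero. The columns of $G'_{yz}$ sum to $\kappa_{yz}/\kappa_{yy}\le\kappa_{zz}/\kappa_{yy}$. Hence, for $y,z$ in the same class,
$$G_{yz}(E,i)\le2b_y(E).\tag{3}$$

*(First entrance.)* Fix a class, and let $\sigma$ be its first hitting time from $y_0$, with $q^\infty=0$. For every $z$ in the class and every $i$, (3) gives
$$G_{y_0z}(I,i)=\mathbb E\big[q^\sigma G_{Y_\sigma z}(\Phi_\sigma^{-1}(I),i)\big]\le2\,\mathbb E\Big[q^\sigma\sum_{I':\,\Phi_\sigma(I')\cap I\ne\emptyset}b_{Y_\sigma}(I')\Big].$$
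The right side depends on neither $z$ nor $i$. The image of a block meets at most two blocks, so by (2) the right sides sum over $I$ to at most $4b^*$. Summing over the classes proves the claim. ∎

### 3.2 The Effect of Smoothing

We next show that smoothing flattens every $p_{\mathbf r}$ at scale $w$, uniformly in $\alpha$.

**Lemma 3.** In setting (B), suppose that $vH\ge160L$. There are an integer $J\ge w$ and a number $\beta$ with $\beta J\le CL^{3/2}$ such that, for all $\mathbf r$ and $x$,
$$p_{\mathbf r}(x)\le\beta\,p_{\mathbf r}([x-J,x+J])+4\tau.$$

*Proof.* *(Extracting fair coins.)* Write $D_t$ as one uniform $U_t$ plus a number of pairs of uniforms. This number has mean $v$.

The sum of a pair has density $(1-|u|)_+$. This dominates one half of the density of $A+\xi$, where $A$ has the symmetric triangular density on $[-1,0]$ and $\xi$ is an independent fair coin in $\{0,1\}$. We may therefore generate each pair as $A+\xi$ with probability $1/2$, and from a residual law otherwise.

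The number of coins at times $t<H$ is a sum of independent Bernoulli variables with mean at least $vH/2$. By Chernoff's bound it is at least $N=\lfloor vH/4\rfloor$, except with probability $e^{-vH/16}\le\tau$.

On this event, place the first $N$ coins in uniformly random order. Let $X^{(i)}$ be the value of $X$ when the first $i$ of them equal one and the other $N-i$ equal zero. We can realize $X$ as $X^{(B)}$, with $B\sim\mathrm{Bin}(N,\frac12)$ independent of the remaining randomness. By Lemma 1, $X^{(i+1)}-X^{(i)}\in\{0,1\}$.

*(Values rarely repeat.)* Compare the two recursions $X_t=\varphi_t(X_{t+1})$ that produce $X^{(i+j)}$ and $X^{(i)}$. Let $e_t\ge0$ be their difference and $c_t$ the number of coins on which they differ at time $t$. Then $\sum_tc_t=j$ and $e_{\lceil H\rceil}=0$.

Since there is no clipping, the uniform $U_t$ makes $e_t-c_t$ an unbiased rounding of $\gamma e_{t+1}$ to an adjacent integer. For $\zeta\in[0,1]$, the piecewise linear interpolant of $k\mapsto\zeta^k$ is convex, with $0^0=1$. Jensen's inequality for a $\mathrm{Bin}(e_{t+1},\gamma)$ variable therefore gives
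$$\mathbb E_{U_t}\,\zeta^{e_t}\le\zeta^{c_t}(1-\gamma+\gamma\zeta)^{e_{t+1}}.$$
Apply this successively with $\zeta=1-\gamma^t$ for $t=0,1,\dots$. Since $\gamma^t\ge1/4$ for $t\le H$, conditionally on the coin positions,
$$\Pr(e_0=0)\le\prod_{t<H}(1-\gamma^t)^{c_t}\le(3/4)^j.$$
Take $j=\lceil40L\rceil$ and use $N\le M$. Except with probability $\tau$, no value occurs more than $j$ times among the $X^{(i)}$.

*(Conclusion.)* Let $J=\lceil\sqrt{20NL}\rceil\ge w$. Hoeffding's inequality gives $\Pr(|B-N/2|>J/2)\le2\tau$. Condition on everything except $B$, outside the two exceptional events.

If $x=X^{(i)}$ for some $i$ with $|i-N/2|\le J/2$, then $\Pr(|X-x|\le J)\ge1/2$ and $\Pr(X=x)\le j/\sqrt N$. Otherwise, $\Pr(X=x)\le2\tau$. The lemma follows with $\beta=2j/\sqrt N$. ∎

**Proposition 2.** In both settings, $\sum_xg(x)\le CL^3(M+H)$. In (B), also $\sum_xg(x)\le CL^5(H+m/w)$.

*Proof.* For $t<T$ we have $q^t\ge1/e$. If $x$ is replaced by a block $I$, the sum in (1) is therefore at most $e\max_iG_{y_0z}(I,i)$. Proposition 1 with $J=1$ gives the first bound.

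In (B) we have $w\ge\max\{1,v\}$. Hence $\lceil\alpha\rceil\le3w$ and $M/w\le m/w+7H$. If $vH<160L$, then $w\le C\sqrt L$, and the first bound implies the second.

Otherwise, apply Lemma 3. The window $[x-J,x+J]\cap S$ lies in the block of $x$ and its two neighbors, so
$$\sum_xg(x)\le3e\beta J\sum_I\max_{z,i}G_{y_0z}(I,i)+4MT\tau\le CL^{5/2}(M/w+HL^2).\qquad∎$$

### 3.3 The Replay Estimator

Fix $i_0\in S$.

**Definition 3 (Replay estimator).** Start at $y_0$ and take $T$ steps, each time choosing uniformly among the stored transitions from the current state that have not yet been used. Form $\Phi_T$ from these rewards and fresh dithers. The estimate $\hat\eta$ is the law of $\Phi_T(i_0)$ given the data.

The analysis needs a self-normalized inequality. Let $\mu=\sum_yP_y$. Call a bounded function $a$ of $d$ transitions *centered* if integrating any one argument against any $P_y$ gives zero. Let $\|a\|$ be its norm in $L^2(\mu^{\otimes d})$. Along a true trajectory from $y_0$, put
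$$Z_t(a)=\sum_{0\le t_1<\dots<t_d<t}a(O_{t_1},\dots,O_{t_d}),$$
$$V_t(a)=\sum_{0\le t_1<\dots<t_d<t}\int a^2\,d\bigotimes_{l=1}^d(\delta_{O_{t_l}}+\mu).$$
For $d=0$, set $Z_t=a$ and $V_t=a^2$.

**Lemma 4.** For centered $a$,
$$\mathbb E\big(Z_t(a)^2-\Lambda^dV_t(a)\big)_+\le32\tau(2\Lambda)^d\binom td\|a\|^2.$$

*Proof.* First let $Z$ be any square-integrable martingale with $Z_0=0$. Let $\Gamma=[Z]+\langle Z\rangle$ be the sum of its quadratic and predictable variations. Bercu & Touati (2008, Theorem 2.1) show that, for $u,s>0$,
$$\Pr(|Z_t|\ge u,\ \Gamma_t\le s)\le2e^{-u^2/(2s)}.$$
On the event $E_u=\{|Z_t|>u,\ \Lambda\Gamma_t\le u^2\}$, all jumps up to time $t$ are at most $u/4$. After $|Z|$ first exceeds $u/2$, it must therefore move by more than $u/4$. Applying the cited inequality from that stopping time gives
$$\Pr(E_u)\le2e^{-\Lambda/32}\Pr\big(\max_{s\le t}|Z_s|>u/2\big).$$
Here $e^{-\Lambda/32}=\tau$. Integrating against $2u\,du$ and using Doob's inequality yields
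$$\mathbb E(Z_t^2-\Lambda\Gamma_t)_+\le32\tau\,\mathbb EZ_t^2.\tag{4}$$

Now write $a_o=a(\cdot,o)$. For $d\ge1$, $Z_t(a)$ is a martingale with increments $Z_u(a_{O_u})$. Since $P_y\le\mu$, induction gives $\mathbb EZ_t(a)^2\le\binom td\|a\|^2$. Moreover,
$$\Gamma_t\le\sum_{u<t}\int Z_u(a_o)^2\,(\delta_{O_u}+\mu)(do),\qquad V_t(a)=\sum_{u<t}\int V_u(a_o)\,(\delta_{O_u}+\mu)(do).$$
Suppose the bound holds in degree $d-1$ with constant $\epsilon_{d-1}$ in place of $32\tau(2\Lambda)^{d-1}$. These relations, (4), and $\sum_{u<t}\binom u{d-1}=\binom td$ then give it in degree $d$ with $\epsilon_d=32\tau+2\Lambda\epsilon_{d-1}$. As $\epsilon_0=0$, we obtain $\epsilon_d\le32\tau(2\Lambda)^d$. ∎

**Proposition 3.** Let $p=\mathbb E\hat\eta$. Then $\mathrm{TV}(p,\eta_\alpha(y_0))\le M\tau$, and
$$\operatorname{Var}\hat\eta(x)\le\frac{32\Lambda}{n}\,p(x)\big(g(x)+Tp(x)+(M+32)T\tau\big).$$

*Proof.* Fix $x$. Let $f(o_0,\dots,o_{T-1})\in[0,1]$ be the probability over the dithers that $\Phi_T(i_0)=x$. Averaged over the data, a replay is a true trajectory, so $p(x)=\mathbb Ef$. Lemma 1 gives the first claim, and also
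$$f\le p_{(R_0,R_1,\dots)}(x)+M\tau.\tag{5}$$

*(Hoeffding decomposition.)* Let $F$ be $f$ times the indicator that its arguments form a path from $y_0$. Let $\mathsf E_t$ average the argument $o_t$ over $P_y$, where $y$ is its source. These operators are commuting orthogonal projections in $L^2(\mu^{\otimes T})$. For $A\subseteq\{0,\dots,T-1\}$, set
$$F_A=\prod_{t\in A}(1-\mathsf E_t)\prod_{t\notin A}\mathsf E_t\,F,\qquad a_d=\sum_{|A|=d}\int F_A\prod_{t\notin A}\mu(do_t),$$
with the remaining arguments listed in time order. Each $a_d$ with $d\ge1$ is centered.

The estimate $\hat\eta(x)$ is a sum, over sequences of sources, of the average of $F$ over distinct stored transitions with those sources. The function $F_A$ depends on arguments outside $A$ only through their sources. Substituting $F=\sum_AF_A$ therefore gives
$$\hat\eta(x)-p(x)=\sum_{d\ge1}\ \sum_{y_1,\dots,y_d}\operatorname{avg}_{y_1,\dots,y_d}a_d,$$
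where the average is over ordered tuples of distinct stored transitions with sources $y_1,\dots,y_d$.

Each average has at least $(n/2)^d$ terms. Terms that use different sets of stored transitions are orthogonal. Cauchy–Schwarz over the $d!$ orderings of each set gives
$$\operatorname{Var}\hat\eta(x)\le\sum_{d\ge1}d!\,(2/n)^d\|a_d\|^2.\tag{6}$$

Self-adjointness of the projections gives $\|a_d\|^2=\mathbb E[fZ_T(a_d)]$. By Cauchy–Schwarz and Lemma 4,
$$\|a_d\|^4\le p(x)\Big(\Lambda^d\,\mathbb E[fV_T(a_d)]+32\tau\frac{(2\Lambda T)^d}{d!}\|a_d\|^2\Big).\tag{7}$$

*(Bounding $\mathbb E[fV_T]$.)* Expand $V_T$ according to the set $B\subseteq\{1,\dots,d\}$ of arguments that receive a Dirac mass. The empty set contributes at most $p(x)\|a_d\|^2T^d/d!$.

For $B\ne\emptyset$, let $l=\min B$, and let $\bar a_B$ be $a_d^2$ with the other arguments integrated against $\mu$. Fix $t_1,\dots,t_{l-1}$ and the offsets $t_j-t_l$ for $j>l$. The number of choices is at most
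$$\binom T{l-1}\binom T{d-l}\le\binom{2T}{d-1}\le\frac{(2T)^{d-1}}{(d-1)!}.$$
Given $Y_{t_l}=z$, the continuation is an independent trajectory $O'$ from $z$. Condition on $O'$ and sum over $t_l$. By (5) and (1), the contribution of the fixed choice is at most
$$(g(x)+MT\tau)\sum_z\mathbb E_z\,\bar a_B\big((O'_{t_j-t_l})_{j\in B}\big).$$
The last sum is at most $\|a_d\|^2$. Indeed, the laws of $O'_0$ sum over $z$ to $\mu$, and the conditional law of every later transition is at most $\mu$. Thus
$$\mathbb E[fV_T(a_d)]\le\Big(p(x)\frac{T^d}{d!}+2^d\frac{(2T)^{d-1}}{(d-1)!}\,(g(x)+MT\tau)\Big)\|a_d\|^2.$$

Insert this into (7), and put $\theta=8\Lambda T/n\le1/2$. The $d$-th term of (6) is at most
$$d\,\theta^d\,p(x)\big(p(x)+g(x)/T+(M+32)\tau\big).$$
Finally, $\sum_{d\ge1}d\theta^d\le4\theta$. ∎

**Theorem 1.** Let $\mathcal N=H+M$ in setting (A) and $\mathcal N=H+m/w$ in setting (B). For every $n\ge1$ there are estimators $\hat\eta$ and $\tilde\eta$ such that, for every finite process in that setting,
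$$\mathbb E\,h^2(\hat\eta,\eta_\alpha(y_0))\le\frac{CL^6\mathcal N}{n},\qquad\mathbb E\,\mathrm{KL}(\eta_\alpha(y_0)\,\|\,\tilde\eta)\le\frac{CL^7\mathcal N}{n}.$$
In particular, $\mathbb E\,\mathrm{TV}(\hat\eta,\eta_\alpha(y_0))\le CL^3\sqrt{\mathcal N/n}$.

*Proof.* If $n<16\Lambda T\le CHL^2$, the first bound holds for any distribution on $S$, because $h^2\le2$. Otherwise, use the replay estimator. By Proposition 3,
$$\mathbb E\,h^2(\hat\eta,p)\le\sum_{x:\,p(x)>0}\frac{\operatorname{Var}\hat\eta(x)}{p(x)}\le\frac{CL}{n}\Big(T+\sum_xg(x)\Big).$$
Now apply Proposition 2, the bound $h^2(p,\eta_\alpha(y_0))\le2M\tau$, and the triangle inequality for $h$.

For $\tilde\eta$, mix $\hat\eta$ with the uniform law on $S$, giving the latter weight $1/(2n)$. Then $h^2(\tilde\eta,\hat\eta)\le1/n$ and $\eta_\alpha(y_0)\le2nM\tilde\eta$. The second bound follows from the inequality $\mathrm{KL}(p\|p')\le(2+\log\|p/p'\|_\infty)\,h^2(p,p')$ (Yang & Barron, 1998, Lemma 4). ∎

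## 4 Lower-Bound Examples

The lower bound does not depend on the spline form. In this section, $v\ge0$, $w=\sqrt{1+vH}$, rewards lie in $[0,m/H]$, and $[0,m]\subseteq[\min\Theta,\max\Theta]$.

**Definition 4.** A linear projection operator $\Pi$ is *$v$-admissible* if $\Pi\mathcal T$ has a unique fixed point for every process, and $\Pi\delta_z$ is the law of $\operatorname{clip}(z+\xi_z)$, where
$$z+\xi_z\in\mathbb Z,\qquad\mathbb E\xi_z=0,\qquad\mathbb E\xi_z^2\le v+\operatorname{dist}(z,\mathbb Z).$$
Its minimax risk $\mathcal R_n(\Pi)$ is the infimum over estimators of the largest expected total variation error for its fixed point at $y_0$, over all finite processes.

The operator $\Psi_\alpha$ is $(\alpha-1)$-admissible. The uniform dither makes it unbiased before clipping. Order $k=1$ has variance at most $\operatorname{dist}(z,\mathbb Z)$. For $k\ge2$, the bound $|\xi_z|\le|D|+\frac12$ gives variance at most $(k+1)/3\le k-1$.

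Fix a $v$-admissible $\Pi$. For $u\in[0,m]$, let $\nu_u$ be its fixed point at an absorbing state with reward $u/H$. Let $\mathsf K$ denote the projected update with reward zero.

**Lemma 5.** The second moment of $\nu_u$ about $u$ is at most $2vH+1$. The second moment of $\mathsf K^t\nu_m$ about $\gamma^tm$ is at most $2vH+2m+1$.

*Proof.* Let $X$ be grid-valued, let $u,u'\in[0,m]$, and let $X'$ be the projected update of $X$ with reward $u/H$. The target $z=u/H+\gamma X$ satisfies $\operatorname{dist}(z,\mathbb Z)\le|u-X|/H$. Clipping does not increase the distance to a point of $[0,m]$. Using $\gamma^2\le1-1/H$ and $|s|\le(s^2+1)/2$, we obtain
$$\mathbb E\Big(X'-\frac uH-\gamma u'\Big)^2\le\Big(1-\frac1{2H}\Big)\mathbb E(X-u')^2+\frac{2vH+2|u-u'|+1}{2H}.$$
Stationarity with $u'=u$ gives the first claim. Induction with $u=0$ and $u'=\gamma^tm$ gives the second. ∎

### 4.1 Many Outcomes

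**Proposition 4.** If $m\ge1000w$, then $\mathcal R_n(\Pi)\ge c\min\{1,\sqrt{m/(wn)}\}$.

*Proof.* Let $N=2\lfloor m/(32w)\rfloor$ and $u_j=16wj$ for $1\le j\le N$. From $y_0$ the process receives reward zero and moves, with unknown probability $a_j$, to an absorbing state with reward $u_j/H$. The target is $\sum_ja_j\rho_j$, where $\rho_j=\mathsf K\nu_{u_j}$.

By Lemma 5, the second moment of $\rho_j$ about $\gamma u_j$ is at most $2vH+1+v+\frac12\le3w^2$. Thus $\rho_j$ puts mass at least $3/4$ on $(\gamma u_j-4w,\gamma u_j+4w)$. These intervals are disjoint, so
$$\Big\|\sum_j(a_j-a'_j)\rho_j\Big\|_1\ge\tfrac12\|a-a'\|_1.$$
Projecting any estimate onto these mixtures in $\ell_1$ therefore estimates $a$ with at most four times the $\ell_1$ error.

Pair the outcomes. Give each pair the probabilities $(1+\epsilon)/N$ and $(1-\epsilon)/N$ in an unknown order, where $\epsilon=\frac14\min\{1,\sqrt{N/n}\}$. Reversing one pair changes $a$ by $4\epsilon/N$ in $\ell_1$. It changes the law of the data by a KL divergence of at most $8n\epsilon^2/N\le1/2$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives an expected error of at least $c\epsilon$. ∎

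### 4.2 A Rare Exit

**Proposition 5.** If $m\ge1000w$, then $\mathcal R_n(\Pi)\ge c\min\{1,\sqrt{H/n}\}$.

*Proof.* The state $y_0$ has reward zero and returns to itself with probability $\gamma$. It exits with probability $a/H$ to an absorbing state with reward $m/H$, and with probability $(1-a)/H$ to one with reward zero. Since $\mathsf K\nu_0=\nu_0$, the target is
$$a\rho+(1-a)\nu_0,\qquad\rho=\frac1H\sum_{t\ge1}\gamma^{t-1}\mathsf K^t\nu_m.$$
The terms with $t\le H$ have total weight at least $1-e^{-2/3}>0.48$, and they satisfy $\gamma^tm\ge m/4$. By Lemma 5 and Chebyshev's inequality, each of these laws has mass at least $0.87$ above $m/8$, while $\nu_0$ has mass less than $0.01$ there. Hence $\mathrm{TV}(\rho,\nu_0)\ge0.4$.

Take $a=\frac12\pm\epsilon$ with $\epsilon=\frac18\min\{1,\sqrt{H/n}\}$. The two targets are at least $0.8\epsilon$ apart. The two laws of the data have KL divergence at most $16n\epsilon^2/H\le1/4$. Le Cam's two-point bound gives the claim. ∎

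Propositions 4 and 5 combine to give the following.

**Theorem 2.** If $\Pi$ is $v$-admissible and $m\ge1000w$, then for every $n\ge1$,
$$\mathcal R_n(\Pi)\ge c\min\Big\{1,\sqrt{\frac{H+m/w}{n}}\Big\}.$$

By $\mathrm{TV}^2\le h^2$ and Pinsker's inequality, the square of this bound also bounds the squared Hellinger and KL risks from below. Together with Theorem 1, this gives the sample complexity.

**Corollary 1.** In setting (B), let $m\ge1000w$ and $0<\varepsilon\le c$. Up to a factor polylogarithmic in $mH/\varepsilon$, the number of samples per state that is necessary and sufficient to learn $\eta_\alpha(y_0)$ to expected total variation $\varepsilon$ is
$$\frac1{\varepsilon^2}\left(H+\frac{m}{\sqrt{1+(\alpha-1)H}}\right).$$
No $(\alpha-1)$-admissible operator improves on this by more than such a factor. For $\alpha=1$ and integer $m\ge1000$, the same conclusion holds on the unpadded grid $\{0,\dots,m\}$.

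## 5 Discussion and Conclusion

Under the hypotheses of Corollary 1, smoothing improves on the Cramér projection by the factor
$$\frac{H+m}{H+m/w}\asymp\min\{w,\ 1+m/H\},$$
up to logarithms. The saving is negligible for $m\le H$, grows as $m/H$ for finer grids, and saturates at $w$ once $m\ge Hw$. Among admissible operators, a larger saving requires more dispersion, whatever the shape of the kernel.

The results have limitations. We have not optimized the constants or logarithms, and the lower bound does not cover $m<1000w$. On unpadded grids with $\alpha>1$ and $m\gg H$, the bounds $H+m/w$ and $H+M$ need not match. The upper bound is proved for the replay estimator, and we make no claim about temporal-difference learning.

The experiments of [CBS26] use 51 or 61 atoms with $H=100$, so they have fewer atoms than the horizon. Our bounds are worst-case and tabular, and they do not contradict the gain reported there in control with neural networks.

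## References

[CBS26] Representation regularization in distributional reinforcement learning. *Reinforcement Learning Journal*, 2026.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

M. G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.

B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18, 2008.

D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1, 1973.

R. Fonteneau, S. Murphy, L. Wehenkel, and D. Ernst. Model-free Monte Carlo-like policy evaluation. *AISTATS*, 2010.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

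S. P. Lipshitz, R. A. Wannamaker, and J. Vanderkooy. Quantization and dither: A theoretical survey. *Journal of the Audio Engineering Society*, 40, 1992.

D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1, 1966.

Y. Peng, L. Zhang, and Z. Zhang. Statistical efficiency of distributional temporal difference learning and Freedman's inequality in Hilbert spaces. arXiv:2403.05811, 2024.

J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 9, 1996.

M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang, and W. Dabney. Near-minimax-optimal distributional reinforcement learning with a generative model. *NeurIPS*, 2024.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. Wu, M. Uehara, and W. Sun. Distributional offline policy evaluation with predictive error guarantees. *ICML*, 2023.

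Y. Yang and A. R. Barron. An asymptotic property of model selection criteria. *IEEE Transactions on Information Theory*, 44, 1998.

L. Zhang, Y. Peng, J. Liang, W. Yang, and Z. Zhang. Estimation and inference in distributional reinforcement learning. arXiv:2309.17262, 2023.
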